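# Proper Adversarially Robust PAC Learning Has a Polynomial Price in the Projection Number

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider adversarially robust PAC learning by *proper* learners, whose output must belong to the concept class. Hanneke and Shaeiri showed that, in the realizable setting, a class of VC dimension $d$ and projection number $k$ is properly robustly learnable from $\mathcal O\big((dk\log k+\log(1/\delta))/\epsilon\big)$ examples. The known lower bounds grow only logarithmically in $k$.

We prove that a polynomial dependence on $k$ is unavoidable. Already for interval perturbations on the real line, proper learners can require $\Omega(d\min\{d,\sqrt k\}/\epsilon)$ examples in the realizable setting and $\Omega(d\min\{d,\sqrt k\}/\epsilon^2)$ in the agnostic setting. Thus the factor $k\log k$ cannot be reduced below order $\sqrt k$. If the projections and the learner's output may lie in a larger class, still of VC dimension at most $d$, the upper bound holds with the same proof, and we show that it is tight up to the factor $\log k$.

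The main construction is elementary. Its concepts are lists of sets, of which an adversary can inspect every entry, while a fixed collection of instances can inspect very few.

## 1 Introduction

The projection number enters the sample complexity of proper adversarially robust learning polynomially. Specifically, we show that the factor $k\log k$ in the recent upper bound of Hanneke and Shaeiri [4] cannot be replaced by any function that is $o(\sqrt k)$.

**Background.** Montasser, Hanneke, and Srebro [6] proved that every VC class is robustly learnable, but that some are learnable only improperly. Hanneke and Shaeiri [4] then showed that improper learners attain the classical PAC rates under every perturbation map. Montasser [5] obtained the realizable case independently. These learners return votes over many concepts. Replacing the vote by a single concept requires a structural assumption, which the projection number supplies.

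**Formal framework.** Fix a class $\mathcal H\subseteq\{0,1\}^{\mathcal X}$ and a known perturbation map $\mathcal U:\mathcal X\to2^{\mathcal X}$. For a distribution $\mathcal D$ on $\mathcal X\times\{0,1\}$, put
$$R(g):=\mathbb P_{(x,y)\sim\mathcal D}\big[\exists z\in\mathcal U(x):g(z)\ne y\big],\qquad R^\star:=\inf_{h\in\mathcal H}R(h).$$
Given $m$ independent examples from $\mathcal D$, a learner seeks a classifier $\widehat h$ with $R(\widehat h)\le R^\star+\epsilon$. It is *proper* if always $\widehat h\in\mathcal H$. The setting is *realizable* if $R^\star=0$. Learners may be randomized and have no computational restrictions.

A *$k$-projection* of a non-empty finite multiset of concepts is a classifier that agrees with their majority at every point where less than a $1/k$ fraction of them dissent. The *projection number* $k_p(\mathcal H)$, introduced in [2], is the least integer $k\ge2$ for which every such multiset from $\mathcal H$ has a $k$-projection in $\mathcal H$.

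**The central question.**

> *How must the sample complexity of proper robust learning depend on the projection number?*

**Prior work.** Suppose $\operatorname{VC}(\mathcal H)\le d$ and $k_p(\mathcal H)\le k$. By projecting their binomial-bagging ensemble, Hanneke and Shaeiri [4, Section 1.2] obtain a proper robust learner with realizable sample complexity
$$\mathcal O\left(\frac{dk\log k+\log(1/\delta)}{\epsilon}\right),\tag{1}$$
where $\delta$ is the failure probability. This improves a bound of Bousquet, Hanneke, Moran, and Zhivotovskiy [2] for classical proper learning, which has the factor $k^2\log k$.

The lower bounds that we know of are exponentially smaller in $k$. The classical construction in [2] gives an overhead of order $\log\min\{k/d,1/\epsilon\}$. The robust construction in [6] defeats samples of size $m$ using $2^{\mathcal O(m)}$ concepts, which gives an overhead of order $\log k$.

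**A distinction from classical learning.** Without perturbations, empirical risk minimization is a proper learner. At constant confidence it needs $\mathcal O(d\log(1/\epsilon)/\epsilon)$ examples in the realizable setting and $\mathcal O(d/\epsilon^2)$ in the agnostic setting, whatever $k$ is [1]. At constant accuracy, any unbounded growth in $k$ must therefore come from robustness.

**Our contributions.** In all three theorems, $\mathcal X=\mathbb R$ and $\mathcal U(x)=[x-1,x+1]$, and $c>0$ is a universal constant.

**Theorem 1 (Main result).** *Let $d\ge260$ and $k\ge91^2$ be integers, and let $\Lambda:=\min\{d,\sqrt k\}$. There is a finite class $\mathcal H$ with $\operatorname{VC}(\mathcal H)\le d$ and $k_p(\mathcal H)\le k$ such that the following holds. For every $\epsilon\in(0,c]$, every $\eta\in[0,c]$, every proper learner, and every sample size*
$$m\le c\,d\Lambda\left(\frac1\epsilon+\frac{\eta}{\epsilon^2}\right),$$
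*there is a distribution with $R^\star=\eta$ under which $R(\widehat h)>R^\star+\epsilon$ with probability at least $1/7$.*

Taking $\eta=0$ and $\eta=c$ gives the realizable and agnostic bounds. For $d\ge\sqrt k$, they read
$$\Omega\left(\frac{d\sqrt k}{\epsilon}\right)\qquad\text{and}\qquad\Omega\left(\frac{d\sqrt k}{\epsilon^2}\right).$$
By the main theorem of [4], an improper learner needs only $\mathcal O(d/\epsilon+d\eta/\epsilon^2)$ examples at constant confidence. Properness thus costs a factor $\Omega(\Lambda)$ across this whole range of noise levels.

For fixed $d$, the factor in Theorem 1 stops growing at $k=d^2$. A variant of the construction shows that the dependence on $k$ is superlogarithmic even then.

**Theorem 2 (Fixed dimension).** *For every $d\ge10$ and every $k$ above a universal constant, the conclusion of Theorem 1 holds with $\Lambda:=(\log k/\log\log k)^2$.*

### 1.1 Technical Overview

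We now construct the class behind Theorem 1 and prove its combinatorial properties in full.

A concept is a list of about $s$ blocks, each containing $s$ letters. An instance tests whether one letter occurs in one block. To reach a late block, the instance must name a small set containing all earlier blocks. The adversary chooses its instance after seeing the concept, so it can reach all of the roughly $s^2$ letters. In contrast, only $\mathcal O(s)$ instances can be shattered.

**Blocks.** Fix an integer $s\ge13$. Put $L:=s^2$ and $M:=40s^2$, and call the elements of $[M]=\{1,\dots,M\}$ *letters*. The following lemma is proved in Section 3.1.

**Lemma 3.** *There is a family $\mathcal B$ of at most $10^s$ subsets of $[M]$, each of size $s$ and called a block, such that:*

- **(B1)** *every set of at least $M/4$ letters contains a block;*
- **(B2)** *every set of at most $L$ letters contains fewer than $4s$ blocks.*

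**Lists and queries.** A *list* is a sequence $h=(b_1,\dots,b_j)$ of blocks whose partial unions $P_i:=b_1\cup\dots\cup b_i$ satisfy
$$\varnothing=P_0\subsetneq P_1\subsetneq\dots\subsetneq P_j,\qquad |P_{j-1}|<L\le|P_j|.$$
For $S\subseteq[M]$ with $|S|<L$, let $h\langle S\rangle$ be the first block of $h$ not contained in $S$. It exists because $|P_j|\ge L$.

A *query* is a pair $(S,a)$ with $|S|<L$ and $a\in[M]\setminus S$. Each list defines a concept on the queries by
$$h(S,a):=\mathbf 1\{a\in h\langle S\rangle\}.$$
Let $\mathcal H_s$ be the resulting class. Let $W_a$ be the set of queries whose second entry is $a$. It will serve as the perturbation set of an example labeled $0$, so the robust errors of $h$ are indexed by
$$\kappa(h):=\{a\in[M]:h(z)=1\text{ for some }z\in W_a\}.\tag{2}$$

Finally, call a classifier $g$ *$\gamma$-deep* for a distribution $\mu$ on concepts if
$$\mu\{h:h(z)=g(z)\}\ge\gamma\qquad\text{for every instance }z.$$
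A classifier that is $(1/k)$-deep for the uniform distribution on a multiset is a $k$-projection of that multiset.

**Lemma 4.** *The class $\mathcal H_s$ has the following properties.*

1. *Every $h$ has $|\kappa(h)|\ge L$. Every set of $M/2$ letters is disjoint from $\kappa(h)$ for some $h$ with $|\kappa(h)|=L$.*
2. *$\operatorname{VC}(\mathcal H_s)<20s$.*
3. *Every distribution on $\mathcal H_s$ has a $1/(49s^2)$-deep classifier in $\mathcal H_s$.*

*Proof.* We prove the three properties in order.

**Step 1: the adversary reaches every letter of a list.** We claim that $\kappa(h)=P_j$. The inclusion $\kappa(h)\subseteq P_j$ is immediate. Conversely, if $a$ first occurs in $b_i$, then $(P_{i-1},a)$ is a query on which $h$ equals $1$. Hence $|\kappa(h)|\ge L$.

Given a set of $M/2$ letters, use (B1) repeatedly to choose $s$ pairwise disjoint blocks in its complement. At every stage at least $M/2-L\ge M/4$ letters remain available. These blocks form a list whose union has exactly $L$ letters.

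**Step 2: fixed queries see few patterns.** Fix $q:=20s$ queries $(S_v,a_v)$, $v\in[q]$. For each block $b$, define $\phi_b\in\mathbb R^q$ by
$$\phi_b(v):=\begin{cases}0,&b\subseteq S_v,\\ +1,&b\not\subseteq S_v\text{ and }a_v\in b,\\ -1,&b\not\subseteq S_v\text{ and }a_v\notin b.\end{cases}$$

① Consider a list $h=(b_1,\dots,b_j)$. Let $i\ge0$ be the largest index such that $P_i\subseteq S_u$ for some $u\in[q]$, and fix such a $u$. Then $i<j$, and no $S_v$ contains $P_{i+1}$. Every $h\langle S_v\rangle$ is therefore among $b_1,\dots,b_{i+1}$. Put
$$w:=\sum_{l=1}^{i+1}2^{-l}\phi_{b_l}.$$
In each coordinate, the first nonzero term outweighs all later terms together. Thus $h(S_v,a_v)=\mathbf 1\{w(v)>0\}$ for every $v$.

② The vector $w$ lies in the span of
$$\{\phi_b:b\in\mathcal B,\ b\subseteq S_u\}\cup\{\phi_{b_{i+1}}\}.$$
By (B2), this subspace has dimension at most $4s$. It is determined by $u$ and $b_{i+1}$, so at most $q\cdot10^s$ subspaces occur as $h$ varies.

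③ Each subspace gives at most $(\mathrm eq/(4s))^{4s}=(5\mathrm e)^{4s}$ patterns (Fact 6 below). Since $10(5\mathrm e)^4<2^{20}/3$, the total number of patterns is at most
$$20s\cdot\big(10(5\mathrm e)^4\big)^s<20s\cdot3^{-s}\cdot2^{20s}<2^q.$$
The queries are therefore not shattered.

**Step 3: projections can be built greedily.** Let $\mu$ be a distribution on lists, and put $\gamma:=1/(49s^2)$. We build a list $g$ one block at a time.

① Suppose that the blocks chosen so far have union $P$, with $|P|<L$. Let $\nu$ be the law of $h\langle P\rangle$ for $h\sim\mu$. If some block has $\nu$-mass at least $\gamma$, append it.

Otherwise, call a letter $a$ *rare* if $\nu\{b:a\in b\}<\gamma$, and *common* if $\nu\{b:a\notin b\}<4s\gamma$. Each common letter occurs with probability at least $1/2$ and each block has $s$ letters, so at most $2s$ letters are common. The blocks that contain a rare letter or omit a common one have total mass at most
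$$40s^2\gamma+2s\cdot4s\gamma=48/49.$$
Append a block in the support of $\nu$ that does neither.

In both cases the new block is not contained in $P$. We stop when the union has at least $L$ letters, so $g$ is a list.

② Fix a query $(S,a)$ and let $b:=g\langle S\rangle$. Take $P$ and $\nu$ from the stage at which $b$ was appended. Then $P\subseteq S$. For any list $h$, if $h\langle P\rangle\not\subseteq S$, then $h\langle S\rangle=h\langle P\rangle$. Consequently,
$$\mu\{h:h(S,a)=g(S,a)\}\ \ge\ \nu\big\{b':b'\not\subseteq S,\ \mathbf 1\{a\in b'\}=\mathbf 1\{a\in b\}\big\}.\tag{3}$$

③ If $b$ was chosen by the first rule, the right side of (3) is at least $\nu(b)\ge\gamma$. Suppose it was chosen by the second rule, so that all blocks have mass less than $\gamma$.

- If $a\in b$, then $a$ is not rare. Since $a\notin S$, no block containing $a$ is contained in $S$. The right side of (3) is at least $\gamma$.
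- If $a\notin b$, then $a$ is not common. By (B2), the blocks contained in $S$ have total mass at most $(4s-1)\gamma$. The right side of (3) is at least $4s\gamma-(4s-1)\gamma=\gamma$.

Thus $g$ is $\gamma$-deep. ∎

**From lists to a lower bound.** Spread the data over the examples indexed by a random half of the letters. Some concept has robust error zero. However, every concept errs on at least $s^2$ letters, and a learner with $o(s^2)$ examples must choose most of them without knowing which half they lie in. Using about $d/(20s)$ independent copies of the class gives a lower bound of order $ds$, at projection number $\mathcal O(s^2)$. Section 3 makes this precise.

### 1.2 Further Implications

**The upper-bound argument is nearly optimal for pairs of classes.** For $\mathcal H\subseteq\mathcal G$, let $k_p(\mathcal H,\mathcal G)$ be the least $k\ge2$ such that every non-empty finite multiset from $\mathcal H$ has a $k$-projection in $\mathcal G$.

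The proof of (1) in [4] projects ensembles of concepts from $\mathcal H$ and then selects one of the projections. It uses their membership in $\mathcal H$ only to conclude that the learner is proper. It therefore also proves (1) for learning $\mathcal H$ with outputs in $\mathcal G$, with $k=k_p(\mathcal H,\mathcal G)$. In this generality, at most the logarithm can be saved.

**Theorem 5.** *For all integers $d\ge5$ and $k\ge4096$, there are finite classes $\mathcal H\subseteq\mathcal G$ with $\operatorname{VC}(\mathcal G)\le d$ and $k_p(\mathcal H,\mathcal G)\le k$ such that the following holds. For every $\epsilon\in(0,c]$, every learner with outputs in $\mathcal G$, and every $m\le c\,dk/\epsilon$, there is a distribution with $R^\star=0$ under which $R(\widehat h)>\epsilon$ with probability at least $1/7$.*

Any improvement of the exponent of $k$ in (1) must therefore use the fact that the projections return to $\mathcal H$.

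**Other spaces and parameters.** The proofs use only finitely many disjoint perturbation sets, each with sufficiently many points. They apply to balls of any fixed positive radius in any nonzero normed space. For finite classes, the projection number equals the dual Helly number [2], so Theorems 1 and 2 hold for that parameter as well.

### 1.3 Additional Related Work

**Restricted outputs in online learning.** Hanneke, Livni, and Moran [3] study online learning of one class using predictors from another. They prove a mistake bound of order $Dk\log k$, where $D$ is the Littlestone dimension and $k$ is the relative dual Helly number, and they note that order $Dk$ can be necessary. The formulation of Theorem 5 is modeled on their setting.

**Origins of the ingredients.** Placing the errors of concepts inside disjoint balls, and using distributions with a single label, follows [6]. The exponential weights in Step 2 are the standard representation of a decision list as a halfspace. Lemma 3 is a routine probabilistic construction of the kind used for dispersers and list-recoverable codes [8]. The statistical argument in Section 3.2 is Assouad's method [7].

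### 1.4 Conclusion, Discussion, and Future Directions

The best function $f$ for which $\mathcal O(f(k)\,d/\epsilon)$ examples always suffice for proper realizable robust learning, at a fixed $\delta<1/7$, is polynomial in $k$. We have not determined its exponent: it lies between $1/2$ and $1$. Two questions remain.

- Is Theorem 1 tight up to powers of $\log k$? Theorem 2 shows that some such factor is needed, and Theorem 5 restricts the form that a proof could take.
- For fixed VC dimension, is the sample complexity polylogarithmic in $k$?

### 1.5 Organization

Section 2 collects standard facts and isolates what the three constructions have in common. Section 3 proves Theorem 1, and then Theorems 2 and 5.

## 2 Preliminaries

### 2.1 Notation and Standard Facts

We write $\mathrm e$ for Euler's number and $\log$ for the base-two logarithm. The first fact follows from the Sauer–Shelah–Perles lemma and the VC dimension of homogeneous halfspaces [1]. The second is Le Cam's inequality applied to product measures [7].

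**Fact 6.** *Let $1\le D\le q$. As $w$ ranges over a subspace of $\mathbb R^q$ of dimension at most $D$, the pattern $(\mathbf 1\{w(v)>0\})_{v\in[q]}$ takes at most $(\mathrm eq/D)^D$ values.*

**Fact 7.** *Let $P,Q$ be finitely supported distributions with $\sum_x\sqrt{P(x)Q(x)}\ge1-\alpha$, where $0\le\alpha\le1$. Then their product measures satisfy $\operatorname{TV}(P^m,Q^m)^2\le1-(1-\alpha)^{2m}\le2m\alpha$.*

### 2.2 Hard Systems

For even $M$, a *transversal* is a subset of $[M]$ containing exactly one element of each pair $\{2i-1,2i\}$.

**Definition 8.** An *$(M,\beta)$-hard system* consists of a finite set $Z$, classes $\mathcal H\subseteq\mathcal G\subseteq\{0,1\}^Z$, and sets $W_1,\dots,W_M\subseteq Z$. With $\kappa$ defined by (2), we require:

- **(H1)** $|\kappa(g)|\ge\beta M$ for every $g\in\mathcal G$, where $\beta M$ is a positive integer;
- **(H2)** every transversal is disjoint from $\kappa(h)$ for some $h\in\mathcal H$.

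The system is *exact* if the concept in (H2) can always be chosen with $|\kappa(h)|=\beta M$. It has *depth $\gamma$* if every distribution on $\mathcal H$ has a $\gamma$-deep classifier in $\mathcal G$.

### 2.3 Combinatorial Complexity Parameters

We use two operations on hard systems.

**Products.** Take $t$ disjoint copies of $Z$ and of the sets $W_a$, and let a classifier be chosen separately on each copy. This gives a $(tM,\beta)$-hard system, which is exact if the original is. Its VC dimension is at most $t\operatorname{VC}(\mathcal G)$, since a shattered set meets each copy in a shattered set. Depth is preserved: on each copy, choose a deep classifier for the corresponding marginal distribution.

**Placement on the line.** For each $a\in[M]$, place a copy of $W_a$ at distinct points of $[3a-1,3a+1]$. Each classifier keeps its values on these points and is zero elsewhere. Repeating or deleting instances, and adding instances on which all classifiers vanish, cannot increase the VC dimension or decrease the depth. A system of depth $1/k$ thus gives classes on $\mathbb R$ with $k_p(\mathcal H,\mathcal G)\le k$.

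After this placement, $g$ makes a robust error on the example $(3a,0)$ exactly when $a\in\kappa(g)$. It never errs on $(0,0)$.

## 3 Proof of the Main Result

**Plan of the proof.** We first construct the blocks. We then prove a sample-complexity lower bound for every hard system and apply it to Lemma 4. The last two subsections supply the systems for Theorems 2 and 5.

### 3.1 The Blocks

*Proof of Lemma 3.* Draw $N:=10^s$ independent uniformly random $s$-subsets of $[M]$, and let $\mathcal B$ be the set of outcomes.

① A fixed set of $M/4$ letters contains a given draw with probability at least $((M/4-s)/M)^s\ge5^{-s}$. Since $2^s\ge40s^2=M$ for $s\ge13$, property (B1) fails with probability at most
$$2^M\exp(-N5^{-s})=2^M\exp(-2^s)\le(2/\mathrm e)^M<1/2.$$

② A fixed set of $L$ letters contains a given draw with probability at most $40^{-s}$. Hence (B2) fails with probability at most
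$$\binom ML\,N^{4s}\,40^{-4s^2}\le(40\mathrm e)^{s^2}\,4^{-4s^2}=\left(\frac{40\mathrm e}{256}\right)^{s^2}<1/2.$$
Some outcome therefore has both properties. ∎

### 3.2 From Hard Systems to Sample Complexity

**Lemma 9.** *Place an $(M,\beta)$-hard system on the line. Let $0<\epsilon\le\beta/8$ and $0\le\eta\le\beta/2$, and assume that $\eta=0$ or that the system is exact. If*
$$m\le\frac{\beta^3M(\eta+4\epsilon)}{64\epsilon^2},$$
*then for every learner with outputs in $\mathcal G$, some distribution with $R^\star=\eta$ makes $R(\widehat h)>\eta+\epsilon$ with probability at least $1/7$.*

*Proof.* ① **The distributions.** For a transversal $T$, let $\mathcal D_T$ give the example $(3a,0)$ mass
$$\frac{\eta+8\epsilon\,\mathbf 1\{a\in T\}}{\beta M},\qquad a\in[M].$$
These masses sum to $p:=(\eta+4\epsilon)/\beta\le1$. Put the remaining mass on $(0,0)$. Every $g\in\mathcal G$ then satisfies
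$$R(g)=\frac{\eta\,|\kappa(g)|+8\epsilon\,|\kappa(g)\cap T|}{\beta M}\ \ge\ \eta+\frac{8\epsilon\,|\kappa(g)\cap T|}{\beta M}.\tag{4}$$
By (H2), and exactness when $\eta>0$, we have $R^\star=\eta$.

② **One pair is hard to resolve.** Put $\theta:=4\epsilon/(\eta+4\epsilon)$. The two examples of a pair have masses $p(1\pm\theta)/M$. If $T$ and $T'$ differ in one pair, then
$$\sum_x\sqrt{\mathcal D_T(x)\mathcal D_{T'}(x)}=1-\frac{2p}M\left(1-\sqrt{1-\theta^2}\right)\ge1-\frac{2p\theta^2}M.$$
Fact 7 and the assumption on $m$ give
$$\operatorname{TV}(\mathcal D_T^m,\mathcal D_{T'}^m)^2\le\frac{4mp\theta^2}M=\frac{64m\epsilon^2}{\beta M(\eta+4\epsilon)}\le\beta^2.\tag{5}$$

③ **Averaging over transversals.** Draw $T$ uniformly and run the learner on a sample from $\mathcal D_T^m$. Let $F$ consist of the $\beta M$ smallest elements of $\kappa(\widehat h)$, which exist by (H1).

Fix $a\in[M]$. Flipping its pair matches the transversals containing $a$ with those omitting it. By (5), the probabilities of the event $a\in F$ conditional on $a\in T$ and on $a\notin T$ differ by at most $\beta$. Therefore
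$$\mathbb P[a\in F\cap T]=\tfrac12\,\mathbb P[a\in F\mid a\in T]\ge\tfrac12\,\mathbb P[a\in F]-\tfrac\beta4.$$
Summing over $a$ gives $\mathbb E|F\cap T|\ge\beta M/4$. Since $|F\cap T|\le\beta M$,
$$\mathbb P\left[|F\cap T|>\frac{\beta M}8\right]\ge\frac{1/4-1/8}{1-1/8}=\frac17.$$
The same inequality holds conditional on some fixed $T$, and (4) completes the proof. ∎

*Proof of Theorem 1.* Set
$$s:=\left\lfloor\min\{d/20,\sqrt k/7\}\right\rfloor\ge13,\qquad t:=\lfloor d/(20s)\rfloor\ge1.$$
By Lemma 4, taking $\mathcal H=\mathcal G=\mathcal H_s$ gives an exact $(40s^2,1/40)$-hard system of depth $1/(49s^2)\ge1/k$.

Place its $t$-fold product on the line. The resulting class has VC dimension at most $20st\le d$ and projection number at most $k$. The number of sets $W_a$ is
$$40s^2t\ge ds\ge d\Lambda/40.$$
Lemma 9 now gives the theorem for a sufficiently small universal $c$. ∎

### 3.3 Fixed VC Dimension

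We keep the same lists but use queries that name exact prefixes. This lowers the VC dimension to a constant and raises the projection number.

*Proof of Theorem 2.* ① **The system.** By (B2), every list has at most $4s$ blocks. A query is now a pair $(p,b)$, where $p$ is a proper, possibly empty, prefix of some list, and $b$ is a block not occurring in $p$. Set $h(p,b)=1$ exactly when $b$ is the block of $h$ that follows its longest common prefix with $p$. Such a following block exists because $p$ covers fewer than $L$ letters.

Let $W_a:=\{(p,b):a\in b\}$. Then $\kappa(h)$ is again the union of the blocks of $h$. As in Step 1 of Lemma 4, we obtain an exact $(40s^2,1/40)$-hard system with $\mathcal H=\mathcal G$.

② **The VC dimension.** Fix queries $(p_v,b_v)$, $v\in[q]$, and a list $h$. Choose $u\in[q]$ so that the common prefix of $h$ and $p_u$ is longest, and call its length $\ell$. Let $\ell_v$ be the length of the common prefix of $p_u$ and $p_v$.

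If $\ell_v<\ell$, then $h(p_v,b_v)$ is determined by $p_u$. Otherwise, it indicates whether $b_v$ is block number $\ell+1$ of $h$. The pattern of $h$ is thus determined by $u$, the set $\{v:\ell_v<\ell\}$, and which of the $b_v$ equal that block. There are at most $q(q+1)^2$ possibilities. This is less than $2^q$ for $q=11$, so the VC dimension is at most $10$.

③ **The projection.** Given a distribution $\mu$ on lists, start with the empty prefix $\pi$. As long as $\pi$ is not a list, consider the law of the next block conditional on beginning with $\pi$. If some block has conditional probability at least $1/(8s)$, append it, and otherwise stop. The final prefix has probability at least $(8s)^{-4s}$. If it is a list, then it is $(8s)^{-4s}$-deep.

Otherwise, call a block *frequent* if its conditional probability is at least $10^{-s}/2$. Frequent blocks carry at least half of the conditional mass, and each carries less than $1/(8s)$, so there are more than $4s$ of them. By (B2), no set of fewer than $L$ letters contains them all. We can therefore extend $\pi$ to a list $g$ using only frequent blocks.

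Consider a query $(p,b)$.

- If $p$ does not begin with $\pi$, all lists beginning with $\pi$ agree with $g$ on it.
- If $p$ begins with $\pi$ and $g(p,b)=1$, then $b$ is frequent. Since $b$ does not occur in $p$, every list beginning with $(\pi,b)$ has value $1$.
- If $p$ begins with $\pi$ and $g(p,b)=0$, consider the lists beginning with $\pi$ whose next block is neither $b$ nor the next block of $p$, if there is one. They have value $0$ and conditional mass at least $1/2$.

The system thus has depth $1/k_s$, where $k_s:=2\cdot10^s(8s)^{4s}$.

④ **The parameters.** Choose the largest $s$ with $k_s\le k$. For large $k$, we have $s\ge13$ and $s=\Omega(\log k/\log\log k)$. Apply Lemma 9 to the product of $\lfloor d/10\rfloor$ copies. ∎

### 3.4 Projections into a Larger Class

*Proof of Theorem 5.* Let $n:=256\lfloor k/4096\rfloor$. Take a forest with $n$ roots at level $0$, in which every vertex at a level less than $n$ has eight children. Write $v\preceq w$ if $v$ is an ancestor of $w$ or equals $w$.

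An *initial set* is a set of $n$ non-root vertices that contains every non-root ancestor of its members. In particular, a root-to-leaf path with its root removed is an initial set.

① **A coloring.** Color the non-root vertices independently and uniformly from $[n]$. We claim that, with positive probability:

- every set of $n/2$ colors is avoided by some root-to-leaf path;
- every initial set has more than $n/256$ colors.

For the first property, fix the forbidden colors. Given $n$ vertices at one level that are reachable without them, each of their $8n$ children is reachable independently with probability $1/2$. By Hoeffding's inequality, fewer than $n$ children are reachable with probability at most $\mathrm e^{-2n}$. The first property therefore fails with probability at most $n2^n\mathrm e^{-2n}<1/2$.

For the second, describe an initial set by a breadth-first search that starts with the children of the roots, accepts or rejects each visited vertex, and visits the children of accepted vertices. There are at most $16n$ decisions and exactly $n$ acceptances. Hence there are at most $\binom{16n}{n}\le(16\mathrm e)^n$ initial sets. The second property fails with probability at most $2^n(16\mathrm e)^n256^{-n}<1/2$.

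Fix a coloring with both properties.

② **The system.** Let $Z$ consist of the pairs $(v,\sigma)$, where $\sigma$ is an initial set and $v\in\sigma$. Let $W_a$ contain those pairs in which $v$ has color $a$. The class $\mathcal H$ consists of the concepts
$$h_w(v,\sigma):=\mathbf 1\{v\preceq w\},\qquad w\text{ a leaf}.$$
The class $\mathcal G$ consists of $\mathcal H$ together with
$$g_{\tau,w}(v,\sigma):=\mathbf 1\{\sigma=\tau\text{ or }v\preceq w\},\qquad\tau\text{ an initial set},\ w\text{ any vertex}.$$
The set $\kappa(h_w)$ consists of the colors on the path to $w$, and $\kappa(g_{\tau,w})$ contains the colors of $\tau$. By ①, this is an $(n,1/256)$-hard system.

On any $q$ instances, the condition $\sigma=\tau$ gives at most $q+1$ patterns. So does the condition $v\preceq w$, whose pattern is determined by the deepest queried ancestor of $w$, if there is one. Since $(q+1)^2<2^q$ for $q=6$, we have $\operatorname{VC}(\mathcal G)\le5$.

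③ **The projection.** Let $\mu$ be a distribution on leaves, and let the mass of a vertex be the probability of the leaves below it. Order the non-root vertices by decreasing mass, breaking ties toward smaller levels. The first $n$ vertices form an initial set $\tau$.

The first $n-1$ vertices include no leaf. Every leaf therefore lies at or below a vertex outside these $n-1$ whose parent is a root or one of them. There are at most $16n$ such vertices, so one has mass at least $1/(16n)$. By the ordering, every vertex of $\tau$ has at least this mass.

The vertices of mass greater than $1/2$ form a chain. Let $w$ be the deepest of them, or any root if there is none. If $g_{\tau,w}(v,\sigma)=1$, then $v\in\tau$ or $v\preceq w$, so $v$ has mass at least $1/(16n)$. If $g_{\tau,w}(v,\sigma)=0$, then $v$ has mass at most $1/2$. Thus $g_{\tau,w}$ is $1/(16n)$-deep, and $16n\le k$.

④ **The parameters.** The product of $\lfloor d/5\rfloor$ copies has VC dimension at most $d$, depth $1/k$, and $\Omega(dk)$ sets $W_a$. Apply Lemma 9 with $\eta=0$. ∎

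## AI Disclosure

This manuscript, including its proofs, was produced by an AI system (Claude).
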